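# Exact Trust-region Steps in Nearly Linear Time for Integer Optimal Control with a Flexible Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the integer programs that a trust-region algorithm generates for one-dimensional integer optimal control problems with a total variation penalty. They are NP-hard, and on a uniform grid with $N$ intervals their solution by dynamic programming takes quadratic time in $N$. The trust-region radius, however, is a choice of the algorithm. We ask what remains of these difficulties if the solver may select the radius from a prescribed interval but has to return an exactly optimal step for it.

We prove that the NP-hardness disappears. A deterministic algorithm finds a radius in $[(1-\varepsilon)\Delta,\Delta]$ and an optimal step for it in time polynomial in the input length and $1/\varepsilon$. For fixed $\varepsilon$ and fixed control values, the run time is nearly linear in $N$ in two cases: on uniform grids for every radius, and on arbitrary grids if the radius is a fixed fraction of the largest relevant one.

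The algorithm bisects an interval of Lagrange multipliers. Each iteration either certifies an optimal step or splits the interval of radii into two parts that depend on essentially disjoint sets of subpaths.

## 1 Introduction

Integer optimal control problems (IOCPs) describe dynamical systems that are steered by switching between finitely many modes. Rounding a continuous relaxation, see Sager et al. (2011), is efficient but may produce controls that switch very often. Leyffer and Manns (2022) instead penalize the total variation of the control. They propose a trust-region algorithm whose discretized subproblems are integer programs (IPs).

Severitt and Manns (2023) show that these IPs are NP-hard and reformulate them as resource constrained shortest path problems (RCSPPs). They solve them in time $\mathcal O(N\Delta m^2)$ for $N$ grid intervals, $m$ control values, and radius $\Delta$. Marko and Wachsmuth (2023) give a related dynamic program. The radius is measured in a common unit of the mesh sizes. Thus the bound is quadratic in $N$ under uniform refinement and can be exponential in the input length on general grids. The $(\min,+)$-convolutions behind such dynamic programs can now be computed in truly subquadratic time, see Alman and Vassilevska Williams (2026), but accelerations of this kind remain pseudo-polynomial.

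A minimizer of the Lagrangian relaxation is cheap to compute and is optimal for the radius that it happens to consume, see Everett (1963). Severitt and Manns (2023) use this to stop early if that radius equals $\Delta$, and Manns and Severitt (2025) derive an approximation guarantee if it is a fraction of $\Delta$. The consumed radius cannot be steered, though. Since the trust-region algorithm has no reason to insist on one particular radius, we ask: *can one efficiently compute an optimal step for some radius in a prescribed interval?*

Approximation schemes do not answer this question. The rounding techniques of Ibarra and Kim (1975) and Hassin (1992) produce solutions that need not be optimal for any radius. The same holds for the approximate Pareto sets of Papadimitriou and Yannakakis (2000) and Herzel et al. (2021), see the discussion in Bazgan et al. (2023). Beier and Vöcking (2004) solve Knapsack problems exactly in expected polynomial time, but with random objective coefficients. The closest result that we know is the Subset Sum scheme of Kellerer et al. (2003), which is exact whenever the optimum is below $1-\varepsilon$ times the capacity. It answers the question for Subset Sum, where every subset is optimal for its own weight. That argument is not available if costs and weights differ.

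**Contribution.** We answer the question affirmatively for all grids and all sets of control values, with the run times stated in Theorem 2. The problem data are not perturbed, and the returned step need not minimize any Lagrangian relaxation. The result covers the Knapsack problem and RCSPPs on layered graphs.

We use two established tools. These are Lagrangian bounds for pruning subpaths, see Dumitrescu and Boland (2003) and Severitt and Manns (2023), and rounded dynamic programming on a balanced tree, see e.g. Chan (2018). The new ingredients are tests that extract exact optimality from the rounded computation and a separation inequality (Lemma 12). The latter lets us refine the rounding whenever the tests fail, without enlarging the dynamic program.

**Structure of the Remainder.** We recall the trust-region algorithm in §2. The subproblem and the main result are stated in §3. We present the algorithm and prove its correctness in §4, and estimate its run time in §5. We conclude in §6.

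**Notation.** We write $[n]:=\{1,\dots,n\}$. For a finite union $A$ of compact intervals, $|A|$ is its total length. For $\tau\ge0$ we set
$$\psi(A,\tau):=|A+[0,\tau]|.$$
The function $\psi$ is monotone in both arguments. If $A\neq\emptyset$ has gaps of lengths $g_1,g_2,\dots$, then $\psi(A,\tau)=|A|+\tau+\sum_j\min\{g_j,\tau\}$. Hence $\psi(A,\tau)/\tau$ is nonincreasing in $\tau>0$.

## 2 IOCPs and Trust-region Algorithm

The IOCP is to minimize $F(x)+\alpha\operatorname{TV}(x)$ over functions $x:(0,T)\to\Xi$, where $\Xi\subset\mathbb Z$ is finite. At an iterate $x$, the algorithm of Leyffer and Manns (2022) solves
$$
\min_d\ (\nabla F(x),d)_{L^2}+\alpha\operatorname{TV}(x+d)-\alpha\operatorname{TV}(x)\quad\text{s.t.}\quad x+d\in\Xi\text{ a.e.},\quad\|d\|_{L^1}\le\Delta. \tag{TR}
$$
It stops if the optimal value is zero. Otherwise it accepts $d$ if a fixed fraction of the predicted reduction is realized, and halves $\Delta$ if not.

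We permit the solver of (TR) to replace $\Delta$ by a radius of its choice in $[(1-\varepsilon)\Delta,\Delta]$. Every step is then still a global minimizer of an instance of (TR), and the predicted reduction is the true one for the selected radius. Inexact steps can also suffice for convergence, see Baraldi et al. (2026). Our subject is the cost of exact ones.

## 3 The Discretized Trust-region Subproblem

We state the problem and the main result in §3.1 and compare them with the fixed-radius case in §3.2. The graph on which the algorithm works is described in §3.3.

### 3.1 IP Formulation and Main Result

A piecewise constant ansatz on $N$ intervals of lengths $\gamma_i$ turns (TR) into
$$
\begin{aligned}
\min_d\quad&\sum_{i=1}^Nc_id_i+\alpha\sum_{i=1}^{N-1}|x_{i+1}+d_{i+1}-x_i-d_i|\\
\text{s.t.}\quad&x_i+d_i\in\Xi\text{ for all }i\in[N],\qquad\sum_{i=1}^N\gamma_i|d_i|\le\Delta.
\end{aligned}\tag{TR-IP}
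$$
Rational data can be scaled to satisfy the following assumption.

**Assumption 1.** Let $\Xi=\{\xi_1<\dots<\xi_m\}\subset\mathbb Z$ with $m\ge2$, and let $x\in\Xi^N$, $c\in\mathbb Z^N$, $\alpha\in\mathbb Z_{\ge0}$, and $\gamma\in\mathbb Z_{\ge1}^N$. Let $\Delta_-$ and $\Delta_+$ be integers with
$$0\le\Delta_-<\Delta_+\le\Delta_{\max}:=(\xi_m-\xi_1)\sum_{i=1}^N\gamma_i.$$

For $\Delta\ge\Delta_{\max}$ the trust-region constraint is redundant. We measure the interval of radii and the largest contribution of one grid interval by
$$
\varepsilon:=\frac{\Delta_+-\Delta_-}{\Delta_+},\qquad\kappa:=\frac{\Delta_{\max}}{\Delta_+-\Delta_-},\qquad\omega:=(\xi_m-\xi_1)\max_i\gamma_i.
$$
The bit length of the numbers is measured by $L:=\lceil\log_2(2+\Delta_{\max}+\alpha+\|c\|_1+\max_j|\xi_j|)\rceil$.

**Theorem 2.** *Let Assumption 1 hold. An integer $\Delta\in[\Delta_-,\Delta_+]$ and an optimal solution of (TR-IP) for this $\Delta$ can be computed deterministically within each of the following numbers of bit operations:*

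*(i) $N\kappa^2\,(mL)^{\mathcal O(1)}$,*

*(ii) $N\varepsilon^{-1}\min\{\omega,\,N\varepsilon^{-1}\}\,(mL)^{\mathcal O(1)}$.*

The theorem follows from Propositions 13, 14, and 15 below.

In the units of the IOCP we have $\Delta_{\max}=T(\xi_m-\xi_1)$. Thus $\kappa$ does not depend on the grid, and (i) is linear in $N$ up to a power of $L$ under arbitrary, for example adaptive, refinement. On a uniform grid we have $\omega=\xi_m-\xi_1$, so (ii) is nearly linear for all radii if $\Xi$ and $\varepsilon$ are fixed. For all instances, (ii) is polynomial in the input length and $1/\varepsilon$.

### 3.2 NP-hardness and the Lagrangian Relaxation

**Remark 3.** The choice $\Xi=\{0,1\}$, $x=0$, $\alpha=0$, $c=-\gamma$, $\Delta=\Delta_{\max}/2$ gives the Partition problem. Hence (TR-IP) with binary controls is NP-hard for the radius $0.5\Delta_{\max}$, whereas Theorem 2 solves it in nearly linear time for some radius between $0.49\Delta_{\max}$ and $0.5\Delta_{\max}$.

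Doubling $\gamma$ and prescribing the interval $[2\Delta,2\Delta+1]$ recovers the fixed-radius problem. Therefore a run time polynomial in the input length and $\log(1/\varepsilon)$ would imply $\mathrm P=\mathrm{NP}$.

**Remark 4.** The Lagrangian relaxation alone is insufficient. Let $\Xi=\{0,1\}$, $x=0$, $\alpha=1$, and $\gamma_i=1$, $c_i=-2$ for all $i$. For every multiplier, all minimizers of the relaxation are constant vectors. For $1\le\Delta\le N-1$ the optimal value of (TR-IP) is $1-2\Delta$, and no constant vector is optimal.

### 3.3 Reformulation as a Resource Constrained Shortest Path Problem

We use the quotient graph of Severitt and Manns (2023) with its last layer merged into the sink. Layer $0$ is $\{s\}$, layer $N$ is $\{t\}$, and the other layers are copies of $\Xi$. For each node $y$ of layer $i-1$ and each $\xi\in\Xi$, an edge leads from $y$ to the node $\xi$ of layer $i$, or to $t$ if $i=N$. Its cost is $c_i(\xi-x_i)+\alpha|\xi-y|$, where the second term is omitted for $i=1$. Its consumption is $\gamma_i|\xi-x_i|$.

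The $s$-$t$ paths $P$ correspond to the steps $d$. The total cost $W(P)$ is the objective of (TR-IP), and the total consumption is $R(P)=\sum_i\gamma_i|d_i|$. We say that $P$ *lies in* $X\subset\mathbb R$ if $R(P)\in X$. We call $P$ *exact* if it is optimal for the radius $R(P)$.

We call $[N]$ a *block* and split every block $I$ with $|I|>1$ into two blocks: its first $\lceil|I|/2\rceil$ indices $I_1$ and the rest $I_2$. This gives a tree with $h:=\lceil\log_2N\rceil+1$ levels. A *segment* $S=(I,y,z)$ consists of a block $I=I(S)=\{i+1,\dots,j\}$, a node $y$ of layer $i$, and a node $z$ of layer $j$. The *paths of $S$* are the $y$-$z$ paths. Each block has at most $m^2$ segments. Unless a segment is mentioned, a path is an $s$-$t$ path.

The particular form of the edge costs plays no role below.

## 4 Bisection of the Lagrange Multiplier

We introduce the invariant and the algorithm in §4.1 and the rounded dynamic program in §4.2. Three optimality tests are derived in §4.3. In §4.4 we show how to proceed if they fail and prove correctness.

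### 4.1 Dominated Paths and Valid States

Let $W_\mu:=W+\mu R$. The number $\bar C:=2(\xi_m-\xi_1)(\|c\|_1+\alpha N)+1$ exceeds every difference of two path costs. Let $M$ be the smallest power of two that exceeds $\Delta_{\max}$, and set
$$K:=\lceil\log_2(M\bar C)\rceil=\mathcal O(L),\qquad q:=100K.$$
We only use the multipliers $\lambda_j:=(2j+1)/(2M)$ with $0\le j\le2^K$. Costs are integers, and consumptions differ by less than $M$. Hence two paths of a segment satisfy
$$
W_{\lambda_j}(P)=W_{\lambda_j}(Q)\quad\Longrightarrow\quad R(P)=R(Q)\text{ and }W(P)=W(Q). \tag{1}
$$
Paths with the same cost and consumption are called *equivalent*.

For an interval $\Lambda=[\lambda_-,\lambda_+]$ between two such multipliers we abbreviate $u:=W_{\lambda_-}$ and $v:=W_{\lambda_+}$, so that $v-u=|\Lambda|R$. We say that $P$ *dominates* $Q$ if $u(P)<u(Q)$ and $v(P)<v(Q)$. We write $P\preceq Q$ if $P$ dominates $Q$ or is equivalent to it. For an interval $J$ of radii, let $\mathcal E=\mathcal E(J,\Lambda)$ be the set of paths in $J$ that no path in $J$ dominates.

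**Lemma 5.**

*(a) $P$ dominates $Q$ if $R(P)\le R(Q)$ and $u(P)<u(Q)$, or if $R(P)\ge R(Q)$ and $v(P)<v(Q)$.*

*(b) If $P$ dominates $Q$, then $W_\mu(P)<W_\mu(Q)$ for all $\mu\in\Lambda$.*

*(c) On $\mathcal E$, $u$ decreases strictly and $v$ increases strictly with $R$.*

*(d) Let $P^-,P^+\in\mathcal E$ and let $Q$ lie in $[R(P^-),R(P^+)]$. Then $P\preceq Q$ for some $P\in\mathcal E$ in this interval.*

*Proof.* Claim (a) follows from $v-u=|\Lambda|R$. Claim (b) holds because $W_\mu$ is a convex combination of $u$ and $v$. Claim (c) follows from (a) and (1).

For (d), choose any $P\in\mathcal E$ with $P\preceq Q$. If $R(P)<R(P^-)$, then $u(P^-)<u(P)\le u(Q)$ by (c), so $P^-$ dominates $Q$ by (a). If $R(P)>R(P^+)$, then $P^+$ dominates $Q$ in the same way. ∎

A *state* consists of intervals $J=[a,b]\subset[\Delta_-,\Delta_+]$ and $\Lambda$, and a finite union $A_S$ of compact intervals for each segment $S$. We associate with it
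$$
\delta:=\frac{|J|}{q},\qquad\eta:=\frac{\delta}{32q},\qquad J_k:=[a+k\delta,\,b-k\delta],\qquad\lambda:=\frac{\lambda_-+\lambda_+}{2}.
$$
We write $\mathcal E_1$ for the set of members of $\mathcal E$ that lie in $J_1$.

The sets $A_S$ restrict the consumptions of subpaths. These are measured on a scale $\varphi$ that is fixed for the whole run.

- The *linear scale* is $\varphi(p)=p$.
- The *logarithmic scale* has $\varphi(0)=-1$ and $\varphi(2^k)=k$ for $k\ge0$, and is affine between consecutive powers of two.

The *position* of a path of a segment is $\pi(P):=\varphi(R(P))$. Such a path is *admissible* if $\pi(P')\in A_{S'}$ for every subpath $P'$ that is a path of a segment $S'$, including $P$ itself.

**Definition 6.** A state is *valid* if the following conditions hold.

- **(V1)** Every member of $\mathcal E_1$ is exact and admissible.
- **(V2)** Some member of $\mathcal E$ lies in each closed subinterval of $J_1$ of length $\delta$.

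The initial state has $J=[\Delta_-,\Delta_+]$, $\Lambda=[\lambda_0,\lambda_{2^K}]$, and $A_S=[\varphi(0),\varphi(\omega_{I(S)})]$, where $\omega_I:=(\xi_m-\xi_1)\sum_{i\in I}\gamma_i$. All paths are admissible in it.

Each iteration uses a cell width $w_I>0$ for every block and a comparison range $\tau_S>0$ for every segment. With $e_I:=2hw_I$, we require the following.

- **(P1)** On the linear scale, $w_{I_1}+w_{I_2}\le w_I$. On the logarithmic scale, all $w_I$ coincide.
- **(P2)** For every segment $S$ and all integers $p,p'\ge0$ with $p\le\Delta_+$, the inequality $|\varphi(p')-\varphi(p)|\le\tau_S+3e_{I(S)}$ implies $|p'-p|\le\eta$.

We assume (P1) and (P2) throughout this section. Suitable parameters are chosen in §5, together with a potential $\Theta$ that bounds the size of the dynamic program.

> **Algorithm 1** (Bisection with a flexible radius)
>
> Start in the initial state. For $k=0,\dots,K$:
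>
> 1. Compute the labels (§4.2) for $\lambda_-$ and $\lambda_+$, and for $\lambda$ if $k<K$.
> 2. If $k=0$ and the initial test (Lemma 8) succeeds, return its radius and path.
> 3. If $k=K$, return a label $P$ that minimizes $u$ among the labels in $J_2$, with $\Delta=R(P)$.
> 4. If the gap test (Lemma 9) or, failing that, the valley test (Lemma 10) finds a path $P$, return it with $\Delta=R(P)$.
> 5. Split the state (§4.4) and continue with a retained child that minimizes $\Theta/|J|$.

### 4.2 Computation of Labels

For a multiplier $\mu$ we select some paths of each segment $S=(I,y,z)$, its *$\mu$-labels*, proceeding from small to large blocks. If $|I|=1$, the candidates are the edges of $S$. Otherwise they are all concatenations of a $\mu$-label of $(I_1,y,y')$ with a $\mu$-label of $(I_2,y',z)$, over all nodes $y'$.

We discard the candidates whose position is farther than $e_I$ from $A_S$. Among the remaining candidates with position in a cell $[jw_I,(j+1)w_I)$, $j\in\mathbb Z$, we keep one that minimizes $W_\mu$. Labels retain their true cost and consumption.

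The *labels of $S$* are its $\mu$-labels for the at most three multipliers of the iteration. Every occupied cell is contained in $A_S+[-e_I-w_I,\,e_I+w_I]$, and $2w_I\le e_I$. Thus the number $n_S$ of labels of $S$ satisfies
$$
n_S\le3\,\psi(A_S,3e_I)/w_I. \tag{2}
$$

**Lemma 7.** *For every admissible path $Q$ of a segment with block $I$ there is a $\mu$-label $P$ of this segment with $W_\mu(P)\le W_\mu(Q)$ and $|\pi(P)-\pi(Q)|\le e_I$.*

*Proof.* Let $\operatorname{dist}(p,p')$ be $|p-p'|$ on the linear scale and $|\ln p-\ln p'|$ on the logarithmic scale. In the latter case we put $\operatorname{dist}(0,0)=0$ and $\operatorname{dist}(0,p)=\infty$ for $p>0$. The slope of the logarithmic scale at $p\ge1$ is between $1/p$ and $2/p$. On both scales we therefore have $|\varphi(p)-\varphi(p')|\le2\operatorname{dist}(p,p')$, and consumptions whose positions share a cell have distance at most $w_I$.

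Let $h_I\le h$ be the number of levels of the subtree with root $I$. We prove by induction that there is a $\mu$-label $P$ with $W_\mu(P)\le W_\mu(Q)$ and $\operatorname{dist}(R(P),R(Q))\le h_Iw_I$.

First, there is a candidate $\tilde P$ with $W_\mu(\tilde P)\le W_\mu(Q)$ at distance at most $(h_I-1)w_I$. For $|I|=1$ we take $Q$. Otherwise we concatenate the labels obtained for the two halves of $Q$. On the linear scale their distances add up at worst, and on the logarithmic scale the larger one bounds the distance of the sums. In both cases (P1) gives the bound.

The position of $\tilde P$ is within $e_I$ of $\pi(Q)\in A_S$, so $\tilde P$ is not discarded. The label kept in its cell has the required properties. ∎

We call $P$ a *$\mu$-representative* of $Q$. Unless a segment is mentioned, a label is a label of $([N],s,t)$. By (P2), a representative of an admissible path $Q$ with $R(Q)\le\Delta_+$ satisfies $|R(P)-R(Q)|\le\eta$. In particular, a $\lambda_-$-representative satisfies
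$$
u(P)\le u(Q)\quad\text{and}\quad v(P)\le v(Q)+|\Lambda|\eta. \tag{3}
$$
A $\lambda_+$-representative satisfies (3) with $u$ and $v$ interchanged.

### 4.3 Optimality Tests

The first test looks for a range of radii on which the optimal value is constant.

**Lemma 8 (Initial test).** *In the initial state, for $r=a+j\delta/2$ with $j=0,\dots,2q-1$, let $P_r$ minimize $u$ among the labels with consumption at most $r+\eta$. If $R(P_r)\le r$ for some $r$, then $P_r$ is optimal for the radius $\lfloor r\rfloor\in J$. Otherwise the initial state is valid.*

*Proof.* The label $P_r$ exists because the step $d=0$ has a representative. By Lemma 7, $u(P_r)\le u(Q)$ for all paths $Q$ with $R(Q)\le r$. Since $\lambda_0\Delta_{\max}<1$ and costs are integers, a strictly smaller cost implies a strictly smaller value of $u$. This proves the first claim.

Now let $R(P_r)>r$ for all $r$. Let $Q_r$ minimize $u$ among all paths with consumption at most $r+\eta$. If $R(Q_r)\le r$, then $u(Q_r)=u(P_r)$, which contradicts (1). Hence $Q_r$ lies in $(r,r+\eta]$. Because $\lambda_+>\bar C$, a path that dominates $Q_r$ has no larger consumption, and so it would contradict the choice of $Q_r$. Thus $Q_r\in\mathcal E$, which gives (V2).

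For (V1), recall that all paths are admissible. Suppose that $P\in\mathcal E_1$ and that $Q$ satisfies $R(Q)\le R(P)$ and $W(Q)<W(P)$. Then $u(Q)<u(P)$. By Lemma 5(a), $P$ is dominated by a path in $J$, namely by $Q$ if $R(Q)\ge a$ and by $Q_a$ otherwise. This is a contradiction. ∎

The second test detects gaps in $\mathcal E$. A label $P$ in $J_2$ *passes the gap test* if no label $P'$ in $J$ satisfies
$$
u(P')<u(P)\quad\text{and}\quad v(P')\le v(P)+|\Lambda|\eta. \tag{4}
$$
It also passes if no label $P'$ in $J$ satisfies (4) with $u$ and $v$ interchanged.

**Lemma 9 (Gap test).** *In a valid state, every label that passes the gap test is exact. If no label passes, then the following statements hold.*

- **(D1)** *Some member of $\mathcal E_1$ lies in each closed subinterval of $J_3$ of length $2\eta$.*
- **(D2)** *For every path $P$ in $J_3$ there is $Q\in\mathcal E_1$ with $Q\preceq P$ and $|R(Q)-R(P)|\le2\eta$.*

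*Proof.* Let $P$ be a label in $J_2$. By (V2), $\mathcal E$ has members in $[a+\delta,a+2\delta]$ and in $[b-2\delta,b-\delta]$. Lemma 5(d) gives $Q\in\mathcal E_1$ with $Q\preceq P$. If $P$ is not exact, then it is not equivalent to $Q$ by (V1), so $Q$ dominates $P$. By (3), a $\lambda_-$-representative of $Q$ satisfies (4), and a $\lambda_+$-representative satisfies the interchanged condition. Both lie in $J$, so $P$ does not pass.

Next, let $Q,Q'\in\mathcal E$ lie in $J_2$ with $R(Q')-R(Q)>2\eta$, and suppose that no member of $\mathcal E$ lies strictly between them. Then
$$
\big(u(Q)-u(Q')\big)+\big(v(Q')-v(Q)\big)>2|\Lambda|\eta.
$$
Assume that the second summand exceeds $|\Lambda|\eta$. Let $P'$ be any path in $J$ with $u(P')<u(Q)$, and choose $Q''\in\mathcal E$ with $Q''\preceq P'$. Lemma 5(c) gives $R(Q'')\ge R(Q')$, and hence
$$v(P')\ge v(Q'')\ge v(Q')>v(Q)+|\Lambda|\eta.$$
By (3), a $\lambda_-$-representative of $Q$ therefore has the same value of $u$ as $Q$. It is equivalent to $Q$ by (1), and the last display shows that it passes. If the first summand exceeds $|\Lambda|\eta$, then a $\lambda_+$-representative of $Q'$ passes by the symmetric argument.

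If no label passes, consecutive consumptions of $\mathcal E$ in $J_2$ thus differ by at most $2\eta$. By (V2), $\mathcal E$ has members in $[a+2\delta,a+3\delta]$ and in $[b-3\delta,b-2\delta]$. This gives (D1), and (D2) follows from Lemma 5(d). ∎

The third test accepts a local minimizer of the Lagrangian. Suppose that the gap test fails in a valid state. We divide $J_4$ from left to right into $n=8q(q-8)$ closed intervals $X_1,\dots,X_n$ of length $4\eta$. A label lies in each of them, by (D1) applied to the middle half and by Lemma 7. Let $P_i$ minimize $W_\lambda$ among the labels in $X_i$, and put $f_i:=W_\lambda(P_i)$.

**Lemma 10 (Valley test).** *If $f_i\le\min\{f_{i-1},f_{i+1}\}$ for some $1<i<n$, then $P_i$ is exact. Otherwise there is $i^*\in[n]$ with*
$$
f_1<\dots<f_{i^*}\qquad\text{and}\qquad f_{i^*+1}>\dots>f_n. \tag{5}
$$

*Proof.* Choose $Q\preceq P_i$ as in (D2). A $\lambda$-representative of $Q$ has consumption within $3\eta$ of $R(P_i)$, so it lies in $X_{i-1}\cup X_i\cup X_{i+1}$. Therefore $W_\lambda(Q)\ge f_i$. By Lemma 5(b), $Q$ does not dominate $P_i$. Thus $P_i$ is equivalent to the exact path $Q$.

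If there is no such index, then $f_{i-1}\ge f_i$ implies $f_i>f_{i+1}$ for $1<i<n$. We take the first $i^*$ with $f_{i^*}\ge f_{i^*+1}$, or $i^*=n$ if there is none. ∎

### 4.4 Splitting a State

Let the gap test and the valley test fail in a valid state, and let $\theta$ be the right endpoint of $X_{i^*}$. The *left child* and the *right child* have the intervals
$$
J'=[a+5\delta,\theta-\delta],\quad\Lambda'=[\lambda_-,\lambda]\qquad\text{and}\qquad J''=[\theta+\delta,b-5\delta],\quad\Lambda''=[\lambda,\lambda_+].
$$
A child is *retained* if its interval of radii is nonempty and has length at least $\delta$. The retained intervals are disjoint subsets of $J_5$, and the two signed lengths sum to $|J|-12\delta$. Hence the total length $\ell$ of the retained intervals satisfies
$$
(1-13/q)|J|\le\ell\le(1-10/q)|J|. \tag{6}
$$

Let $S$ be a segment with block $I$, and put $H_S:=[e_I,\tau_S+2e_I]$. We call a label $P$ of $S$

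- a *left label* if $W_\lambda(P)\le W_\lambda(\tilde P)$ for all labels $\tilde P$ of $S$ with $\pi(\tilde P)-\pi(P)\in H_S$,
- a *right label* if $W_\lambda(P)\le W_\lambda(\tilde P)$ for all labels $\tilde P$ of $S$ with $\pi(P)-\pi(\tilde P)\in H_S$.

The set $A'_S$ of the left child consists of the points of $A_S$ within distance $e_I$ of the position of a left label. The set $A''_S$ of the right child is defined in the same way with right labels.

We need two lemmas. The first shows that the split preserves the invariant.

**Lemma 11.** *Every retained child is valid.*

*Proof.* We treat the left child and mark its quantities with primes. For the right child, reverse the order of the consumptions, interchange $u$ and $v$, and use the second chain in (5). Note that $\delta'\ge\delta/q=32\eta$.

*Proof of (V1).* Let $P\in\mathcal E'_1$ and choose $Q\preceq P$ as in (D2). Then $Q$ lies in $J'$. If $Q$ dominated $P$ with respect to $\Lambda$, it would also do so with respect to $\Lambda'$ by Lemma 5(b). Hence $P$ is equivalent to $Q$ and belongs to $\mathcal E_1$. It is therefore exact, and it is admissible in the parent state.

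Let $P_S$ be a subpath of $P$ that is a path of a segment $S$ with block $I$, and let $\hat P$ be a $\lambda$-representative of $P_S$. We claim that $\hat P$ is a left label. Otherwise some label $\tilde P$ of $S$ satisfies
$$
W_\lambda(\tilde P)<W_\lambda(\hat P)\le W_\lambda(P_S)\qquad\text{and}\qquad0\le\pi(\tilde P)-\pi(P_S)\le\tau_S+3e_I.
$$
By (P2), $0\le R(\tilde P)-R(P_S)\le\eta$. Replacing $P_S$ by $\tilde P$ in $P$ gives a path in $J'$ with no smaller consumption and a smaller value of $W_\lambda$. This path dominates $P$ with respect to $\Lambda'$ by Lemma 5(a), a contradiction. Thus $\pi(P_S)\in A'_S$, and $P$ is admissible in the child.

*Proof of (V2).* Let $r$ be the midpoint of a closed subinterval of $J'_1$ of length $\delta'$. Paths in $J'$ exist by (D1). Among them, let $Q$ minimize
$$\Phi(P):=\max\{u(P)-\lambda_-r,\ W_\lambda(P)-\lambda r\}.$$
Then $Q\in\mathcal E'$. The first term attains the maximum if $R(P)\le r$, and the second if $R(P)\ge r$. It suffices to show that $|R(Q)-r|\le11\eta$.

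Suppose that $R(Q)<r-4\eta$. By (D2) there is $Q_1\in\mathcal E$ with $Q_1\preceq Q$ and $R(Q_1)<r-2\eta$. By (D1) there is $Q_2\in\mathcal E$ in $[r-2\eta,r]$. Lemma 5(c) gives $u(Q_2)<u(Q_1)\le u(Q)$. Hence $\Phi(Q_2)<\Phi(Q)$, a contradiction.

Suppose that $R(Q)>r+11\eta$. By (D2) and Lemma 7 there is a label $P$ with $W_\lambda(P)\le W_\lambda(Q)$ and $|R(P)-R(Q)|\le3\eta$. It lies in $(r+8\eta,\theta)$, and so in some $X_j$ with $j\le i^*$. The interval $[r,r+8\eta]$ contains some $X_i$, and $i<j$. By (5), $f_i<f_j\le W_\lambda(Q)$. Hence $\Phi(P_i)<\Phi(Q)$, again a contradiction. ∎

The second lemma shows that the children divide each set $A_S$ between them, just as they divide $J$. It is the reason for the run time bounds.

**Lemma 12 (Separation).** *Let $S$ be a segment with block $I$, and let $\tau',\tau''\ge0$ satisfy $\tau'+\tau''+3e_I\le\tau_S$. Then*
$$\psi(A'_S,\tau')+\psi(A''_S,\tau'')\le\psi(A_S,\tau_S).$$

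*Proof.* Suppose that $p'\in A'_S$ and $p''\in A''_S$ satisfy $p''-p'\in[3e_I,\tau_S]$. Then there are a left label $P'$ and a right label $P''$ with $\pi(P'')-\pi(P')\in H_S$. The two definitions give $W_\lambda(P')\le W_\lambda(P'')\le W_\lambda(P')$. This contradicts (1), because the consumptions differ. Hence no such pair exists.

It follows that the sets
$$A''_S+[0,\tau'']\qquad\text{and}\qquad A'_S+[\tau''+3e_I,\ \tau''+3e_I+\tau']$$
are disjoint, since a common point would produce such a pair. Both are contained in $A_S+[0,\tau_S]$, and comparing lengths proves the claim. ∎

**Proposition 13.** *Let Assumption 1 hold, and let (P1) and (P2) hold in every iteration. Then Algorithm 1 returns an integer $\Delta\in[\Delta_-,\Delta_+]$ and a path that is optimal for $\Delta$.*

*Proof.* By Lemmas 8–11, every path returned by a test is correct, and all states are valid if the initial test fails. A retained child exists by (6). It remains to consider the iteration $k=K$, in which $|\Lambda|=1/M$ and thus $|\Lambda||J|<1$.

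By (V2) there is $Q\in\mathcal E$ in $[a+3\delta,a+4\delta]$. Its $\lambda_-$-representatives lie in $J_2$. Hence the returned label $P$ exists and satisfies $u(P)\le u(Q)$.

Suppose that a path $P'$ has $R(P')\le R(P)$ and $W(P')\le W(P)-1$. If $R(P')<a$, we replace $P'$ by a member of $\mathcal E$ in $[a+\delta,a+2\delta]$. This member is exact, so both inequalities are preserved. We may thus assume that $P'$ lies in $J$. Then
$$u(P')\le u(Q)-1\qquad\text{and}\qquad v(P')\le v(Q)-1+|\Lambda||J|<v(Q).$$
This contradicts $Q\in\mathcal E$, so $P$ is exact. ∎

## 5 Run Time Estimates

We collect two common estimates in §5.1. Then we choose the parameters for Theorem 2(i) in §5.2 and for Theorem 2(ii) in §5.3.

### 5.1 Potential and Cost of an Iteration

In both cases we will show that the potentials of the retained children sum to at most $(1+5/q)\Theta$. By (6) and step 5 of Algorithm 1, the ratio $\Theta/|J|$ then grows per iteration by a factor of at most
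$$\frac{1+5/q}{1-13/q}\le1+\frac{21}{q}.$$
Let $\Theta_0$ be the initial potential. Since $q=100K$, every state of the run satisfies
$$
\frac{\Theta}{|J|}\le\frac{2\,\Theta_0}{\Delta_+-\Delta_-}. \tag{7}
$$

A label is stored as its cost, its consumption, and pointers to its two halves. Each segment is combined with at most $m$ others, so there are $\mathcal O(m\sum_S(1+n_S^2))$ candidates per iteration. The tests and the left and right labels can be evaluated by pairwise comparisons. The number of intervals of $A_S$ grows by at most $n_S$ per iteration.

With the parameters below, each iteration multiplies a common denominator of all numbers by an integer with $\mathcal O(L)$ bits. Thus all numbers have $L^{\mathcal O(1)}$ bits. As $K,q,h=\mathcal O(L)$, the total number of bit operations is at most
$$
(mL)^{\mathcal O(1)}\cdot\max_{\text{iterations}}\ \sum_S\,(1+n_S^2). \tag{8}
$$

### 5.2 Arbitrary Grids

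We use the linear scale and adapt the cell widths to the sets $A_S$. Each state carries a number $B$ and sizes $\beta_S>0$ such that
$$
\psi(A_S,\tau)\le B\tau\qquad\text{for all }\tau\ge\beta_S. \tag{9}
$$
Because $\psi(A_S,\tau)/\tau$ is nonincreasing, it suffices to check (9) at $\tau=\beta_S$. Initially it holds with
$$B:=1+\lceil128q^2m^2h\kappa\rceil,\qquad\beta_S:=\omega_{I(S)}/(B-1).$$
Let $\sigma_I$ be the sum of $\beta_S$ over all segments with $I(S)\subset I$. We set
$$
\Theta:=\sum_S\beta_S,\qquad w_I:=\frac{\sigma_I}{2q^2h^2m^2},\qquad\tau_S:=\beta_S+3q\,e_{I(S)}.
$$
Both children carry the number $B^+:=Bq/(q-1)$. The size $\beta'_S$ of the left child is the smallest positive integer multiple of $\tau_S/q$ with $\psi(A'_S,\beta'_S)\le B^+\beta'_S$. The size $\beta''_S$ is defined likewise. Both exist and are at most $\tau_S$ by (9), and (9) carries over to the children.

**Proposition 14.** *Let Assumption 1 hold. With these parameters, (P1) and (P2) hold in every iteration, and Algorithm 1 needs $N\kappa^2(mL)^{\mathcal O(1)}$ bit operations.*

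*Proof.* Each block is contained in at most $h$ blocks, so $\sum_I\sigma_I\le h\Theta$. Consequently,
$$
\sum_Se_{I(S)}\le\Theta/q^2\qquad\text{and}\qquad\sum_S\tau_S\le(1+3/q)\,\Theta. \tag{10}
$$

We claim that $\beta'_S+\beta''_S\le(1+1/q)\tau_S$. Put $\nu:=\tau_S/q\ge3e_{I(S)}$ and write $\beta'_S=j'\nu$ and $\beta''_S=j''\nu$, where $j',j''\le q$. If $j'+j''\ge q+2$, there are positive integers $i'<j'$ and $i''<j''$ with $i'+i''=q-1$. The minimality of $j'$ and $j''$, Lemma 12, and (9) then give the contradiction
$$
B\tau_S=B^+(q-1)\nu<\psi(A'_S,i'\nu)+\psi(A''_S,i''\nu)\le\psi(A_S,\tau_S)\le B\tau_S.
$$
By the claim and (10), the potentials of the children sum to at most $(1+1/q)(1+3/q)\Theta\le(1+5/q)\Theta$. Hence (7) holds inductively along the run.

The initial potential satisfies
$$\Theta_0\le\frac{m^2h\Delta_{\max}}{128q^2m^2h\kappa}=\frac{\Delta_+-\Delta_-}{128q^2},$$
so (7) gives $\Theta\le\eta/2$ in every state. By (10), $\tau_S+3e_{I(S)}\le2\Theta\le\eta$, which is (P2). Condition (P1) follows from $\sigma_{I_1}+\sigma_{I_2}\le\sigma_I$.

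Finally, $B$ at most doubles during the run. For a segment $S$ with block $I$ we have $\sigma_I\ge\max\{\beta_S,3e_I\}$. Thus (2) and (9) give
$$
n_S\le3B\sigma_I/w_I=6Bq^2h^2m^2\le\kappa\,(mL)^{\mathcal O(1)}.
$$
There are fewer than $2Nm^2$ segments, and the assertion follows from (8). ∎

### 5.3 Arbitrary Radii

We use the logarithmic scale and the same parameters for all segments:
$$
\tau_S:=\tau:=\frac{\eta}{4\Delta_+},\qquad w_I:=w:=\frac{\tau}{2hq},\qquad\Theta:=\sum_S|I(S)|\,\psi(A_S,\tau).
$$

**Proposition 15.** *Let Assumption 1 hold. With these parameters, (P1) and (P2) hold in every iteration, and Algorithm 1 needs $N\varepsilon^{-1}\min\{\omega,N\varepsilon^{-1}\}(mL)^{\mathcal O(1)}$ bit operations.*

*Proof.* Condition (P1) is immediate. We have $e_I=\tau/q$ and thus $\tau+3e_I\le2\tau<1$. In the situation of (P2), either $p=p'=0$, or both are positive and $|\ln p'-\ln p|\le2\tau$. In the latter case $|p'-p|\le p(\exp(2\tau)-1)\le4\tau\Delta_+=\eta$.

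Let $\tau'$ and $\tau''$ be the values of $\tau$ in the children, with the value $0$ for a child that is not retained. Since $\tau$ is proportional to $|J|$, the upper bound in (6) gives $\tau'+\tau''+3e_I\le\tau$. By Lemma 12, the potentials of the retained children sum to at most $\Theta$. Hence (7) holds.

Initially $\psi(A_S,\tau)\le L+2$, so $\Theta_0\le m^2hN(L+2)$. Together with (2) and $\Delta_+-\Delta_-=\varepsilon\Delta_+$, this yields
$$
Z:=\sum_S|I(S)|\,n_S\le\frac{3\Theta}{w}=768\,hq^3\Delta_+\frac{\Theta}{|J|}\le1536\,m^2h^2q^3(L+2)\,\frac N\varepsilon.
$$
For a fixed multiplier, the labels of $S$ have distinct integer consumptions between $0$ and $\omega|I(S)|$. Thus $n_S\le6\omega|I(S)|$, and therefore $\sum_Sn_S^2\le\min\{6\omega Z,Z^2\}$. The assertion follows from (8). ∎

## 6 Conclusion

The NP-hardness of (TR-IP) depends on prescribing the radius exactly. Every interval of radii of fixed relative length contains one for which an optimal step can be found in polynomial time. For fixed control values, the run time is nearly linear on uniform grids, and also on arbitrary grids if the interval is fixed under refinement. In particular, exact steps do not require mesh sizes that are small multiples of a common unit.

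The results are worst-case bounds. The factors $(mL)^{\mathcal O(1)}$ are large and have not been optimized, and we have not implemented the algorithm. For general grids combined with radii far below $\Delta_{\max}$, our bound is only quadratic in $N$. We do not know whether nearly linear time is possible in that case.
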